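\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RSM}{\mathsf{RSM}}
\newcommand{\DCFL}{\mathsf{DCFL}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\RE}{\mathsf{RE}}
\newcommand{\Test}{\textsc{Test}}

\title{A Trichotomy for Linear Reservoir Stack Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir stack machine encodes its input and its stack with one fixed recurrent network and chooses stack operations from the two encodings. Such machines are known to recognize all deterministic context-free languages. However, the proof uses only the last few symbols of the input and the stack, although older symbols leave a faded trace in the network. In this paper, we determine what this trace is worth, for every stable linear reservoir with rational weights and threshold classifiers. Machines built from copies of a matrix $W$ and finite delay lines recognize exactly the deterministic context-free languages if $W$ is nilpotent, exactly the class $\PT$ if $W^k=BW^{2k}\neq0$ for some positive integers $k$ and $B$, and exactly the recursively enumerable languages otherwise. For example, uncoupled neurons with self-weight $1/2$ or $1/3$ yield $\PT$, whereas self-weight $2/5$ yields Turing completeness with a single stack.
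\end{abstract}

\section{Introduction}

Reservoir stack machines (RSMs) couple a fixed recurrent network, the reservoir, with a stack \citep{RSM}. The reservoir turns the input read so far into one vector and the stack content into another. Classifiers then decide from these vectors what to pop and what to push. \citet{RSM} proved that RSMs recognize all deterministic context-free languages, provided that the reservoir separates certain suffixes, and they suggested a second stack as a route to Turing machines.

Their proof treats the reservoir as a window onto the most recent symbols. Yet old symbols usually fade without vanishing. Because the stack is encoded afresh after every pop, the fading can even be undone. And because both encodings reach the same classifier, faded parts of the stack can be compared with each other and with faded parts of the input.

In this paper, we ask how the power of an RSM depends on \emph{the way in which its reservoir forgets}. We give a complete answer for linear reservoirs with rational weights and classifiers made of threshold tests. Our contributions are the following.
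\begin{itemize}
\item We show that RSMs recognize exactly $\PT$ if some power of the recurrent matrix is a nonzero projection divided by an integer.
\item We show that every other stable matrix that is not nilpotent yields Turing completeness. Thus the second stack is unnecessary, even if all neurons are linear, uncoupled, and have the same self-weight.
\item Since nilpotent matrices yield the deterministic context-free languages, we conclude that only three language classes occur.
\end{itemize}

These results concern expressive power under exact arithmetic. As in the original model, the number of stack operations per input symbol is unrestricted, and our machines for $\PT$ use exponentially many. We make no claim about learning, and we do not classify nonlinear reservoirs.

Section~\ref{sec:background} reviews related work and the model. Section~\ref{sec:method} states and proves the classification, and Section~\ref{sec:examples} applies it to concrete reservoirs.

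\section{Background and Related Work}
\label{sec:background}

We write $\DCFL$, $\PT$, and $\RE$ for the deterministic context-free, the polynomial-time decidable, and the recursively enumerable languages. We first discuss neural models, then the tools that we borrow from automata theory, and finally the RSM itself.

\subsection{Computational Power of Recurrent Networks with Memory}

Rational recurrent networks with saturated linear units simulate Turing machines \citep{SS}. By contrast, contractive networks with robust readouts behave like definite memory machines \citep{DMM}. A constant-sized external memory lets a reservoir simulate finite automata \citep{RMM}, and a stack gives $\DCFL$ \citep{RSM}. Outside reservoir computing, networks that simulate a nondeterministic stack recognize finite intersections of context-free languages \citep{DuSell}.

Two recent universality results concern linear recurrences. \citet{Zubic} give a state-space model a Turing tape and input-dependent transition matrices. \citet{Sun} needs no external memory, but stores counters in a linear attention state that does not decay with time. In our setting there is one fixed transition matrix, everything decays exponentially, and the only external memory is a stack.

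\subsection{Discounted Sums}

A linear neuron with self-weight $\lambda$ computes a discounted sum of its inputs, and it is well known that integer values of $1/\lambda$ are special. They make discounted-sum automata determinizable \citep{BH}, and they make the comparison with a fixed rational threshold a regular property. In other rational bases this comparison need not be context-free \citep{Cut}, which gives networks with one analog neuron some context-sensitive power \citep{Sima}. Our upper bound extends the usual argument for integer bases to thresholds that depend on the input. The digit expansion in Lemma~\ref{lem:probe} is a matrix version of numeration in a rational base \citep{AFS}.

\subsection{Clocks, Counters, and Stacks}

We will use fading neurons as clocks in the sense of timed automata. From that field we take the ideas that two clock rates suffice to simulate counters \citep{Hybrid} and that a value can be kept as the phase of a periodically reset clock \citep{HKPV}. Our subroutines restore all clocks on return, like calls by value in recursive timed automata \citep{RTA}. The main difficulty here is that a reservoir may offer only one rate. We obtain a second one from the growth of denominators.

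Our simulation of $\PT$ follows the idea of \citet{Cook} that a stack and logarithmic work space suffice to evaluate a polynomial-time computation recursively. We also use three standard facts. Reachability of a control state in a pushdown system is decidable in polynomial time \citep{BEM}. Deterministic pushdown automata recognize exactly $\DCFL$, with or without an end marker, and can be made to halt on all inputs. Deterministic machines with a one-way input and finitely many counters simulate Turing machines. For the last two facts, see \citet{HU}.

\subsection{Reservoir Stack Machines}

We specialize the model of \citet{RSM} to finite alphabets with one-hot codes and to the identity activation.

\begin{dfn}[Linear RSM]
Let $\Sigma$ and $\Phi$ be disjoint finite alphabets and let $\#$ be an end marker. A \emph{linear reservoir} consists of a matrix $R\in\Q^{m\times m}$ with spectral radius below one and vectors $u_\alpha\in\Q^m$ for $\alpha\in\Sigma\cup\Phi$. We put $u_\#=0$ and represent words by
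\[
h_R(\varepsilon)=0,\qquad h_R(\bar s\alpha)=R\,h_R(\bar s)+u_\alpha .
\]
A \emph{linear RSM} adds four classifiers $c^{\rm pop}$, $c^{\rm push}$, $c^{\rm shift}$, $c^{\rm out}$ on $\Q^{2m}$, with values in $\{0,\dots,J\}$, $\Phi\cup\{\varepsilon\}$, $\{0,1\}$, and $\{0,1\}$, respectively. Each is a function of the signs of finitely many rational affine functions, called \emph{tests}. The machine recognizes the set of words on which Algorithm~\ref{alg:rsm} terminates with result $1$.\footnote{The pop and push decisions of one round are taken on the same state. This is the convention in the proof of Theorem~3 and in the training algorithm of \citet{RSM}. Their Algorithm~2 refreshes the state between the two decisions.}
\end{dfn}

\begin{algorithm}
\caption{A linear RSM on input $x_1\dots x_T$, where $x_{T+1}=\#$.}
\label{alg:rsm}
\begin{algorithmic}[1]
\State Start with the empty stack $\bar s$.
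\For{$j\gets1,\dots,T+1$}
\State $h\gets h_R(x_1\dots x_j)$.
\Repeat
\State $g\gets h_R(\bar s)$, \ $i\gets c^{\rm pop}(h,g)$, \ $\alpha\gets c^{\rm push}(h,g)$.
\State Pop $i$ symbols (all, if there are fewer). Push $\alpha$ unless $\alpha=\varepsilon$.
\Until{$i=0$ and $\alpha=\varepsilon$}
\State $y\gets c^{\rm out}(h,g)$. Push $x_j$ if $c^{\rm shift}(h,g)=1$.
\EndFor
\State \Return $y$.
\end{algorithmic}
\end{algorithm}

Since the powers of $R$ decay exponentially, all representations lie in a bounded set and the reservoir has the echo state property.

\section{Method}
\label{sec:method}

To isolate the effect of the recurrent dynamics, we fix a matrix and let the machine use as many copies of it as it needs.

\begin{dfn}[$W$-machine]
Let $W\in\Q^{n\times n}$ have spectral radius below one. A \emph{$W$-machine} is a linear RSM with a block diagonal matrix $R=W\oplus\dots\oplus W\oplus Z$, where $Z$ is nilpotent. We write $\RSM(W)$ for the class of languages recognized by $W$-machines.
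\end{dfn}

The block $Z$ supplies finite delay lines, and hence the suffix separation that \citet{RSM} assume. Every linear RSM is a $W$-machine for $W=R$.

As an example, take $W=\operatorname{diag}(\frac12,\frac14)$. Suppose that the symbol at stack height $a$ feeds a one into the slow neuron, the symbol at height $b>a$ feeds a one into the fast neuron, and all other symbols feed zeros. At height $t\ge b$ the neurons hold $2^{-(t-a)}$ and $4^{-(t-b)}$. These numbers agree precisely when $t-b=b-a$. So the machine can reproduce a distance that is buried in its stack without popping anything. The following theorem says how far such effects reach.

\begin{thm}\label{thm:main}
Let $W\in\Q^{n\times n}$ have spectral radius below one.
\begin{enumerate}
\item[(i)] If $W$ is nilpotent, then $\RSM(W)=\DCFL$.
\item[(ii)] If $W^k=BW^{2k}\ne0$ for some positive integers $k$ and $B$, then $\RSM(W)=\PT$.
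\item[(iii)] In every other case, $\RSM(W)=\RE$.
\end{enumerate}
If we admit only machines that terminate on all inputs, the three classes are $\DCFL$, $\PT$, and the decidable languages.
\end{thm}

We first set up a convenient way to program $W$-machines, which also settles (i). Then we prove (ii), and finally (iii) in two cases.

\subsection{Programs}

\begin{dfn}[Program]
Fix $k\ge1$ and $u\in\Q^n$. A \emph{program} is a deterministic pushdown automaton with a permanent bottom marker and a one-way input that ends with $\#$. Its stack symbols, called \emph{cells}, specify a \emph{digit} in $\Q^n$ for each of finitely many \emph{tracks}. A track with digits $w_1,\dots,w_t$, from bottom to top, has the \emph{value}
\[
\sum_{s=1}^tW^{k(t-s)}w_s .
\]
If the input head is at position $j$, the \emph{input values} are $h_\alpha=\sum_{i\le j,\,x_i=\alpha}W^{j-i}u$ for $\alpha\in\Sigma$. A move pushes, pops, or rewrites a cell, advances the input head, or, on $\#$, accepts or rejects. It may depend on the state, the top cell, the current input symbol, and the signs of finitely many rational affine functions of the track values and input values.
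\end{dfn}

\begin{lem}\label{lem:program}
Every program is simulated by a $W$-machine that accepts the same inputs and terminates on the same inputs.
\end{lem}

\begin{proof}
We use one copy of $W$ per track and one per input letter. A letter feeds $u$ into its own copy. A cell is stored as $k-1$ filler symbols, which feed zero into all copies, followed by a symbol that feeds in the digits. Thus $g$ contains the track values and $h$ the input values. The block $Z$ has a delay line of length two for every symbol, so the tests can identify the current input symbol and the top two stack symbols.

The machine first pushes the bottom marker. It keeps the control state as an annotation of the top symbol. In one round it can push a symbol, replace the top symbol, or remove the top symbol by popping two symbols and pushing the lower one with a new annotation. This implements all stack moves. To advance the input, it leaves the inner loop. We set $c^{\rm shift}\equiv1$, so the next round finds an input letter on top, removes it, and updates the annotation. On $\#$, the inner loop ends when the program halts, and $c^{\rm out}$ reads the result from the annotation.
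\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Programs without tracks give $\DCFL\subseteq\RSM(W)$. Conversely, if $R^k=0$, the classifiers depend only on the last $k$ input symbols and the top $k$ stack symbols. A deterministic pushdown automaton can keep the former in its state and the latter in an annotation of its top symbol.
\end{proof}

We use the following conventions for programs. A track may be confined to a rational $W^k$-invariant subspace and described in any rational basis of it.

\paragraph{Time.} We call the number of cells the \emph{time}. A \emph{step} pushes a cell with zero digits. The program may then inspect the tracks and set digits in this cell. Hence several processes on disjoint tracks can run side by side.

\paragraph{Subroutines.} A call saves the caller's state and the content of the top cell in an annotation of that cell. To return, the program keeps the result, which comes from a finite set, in its state, pops down to the latest such annotation, and restores the cell. \emph{A call therefore leaves the time and all tracks unchanged.} Other processes are suspended during a call unless we say otherwise. Recursion is allowed as long as each cell carries a bounded number of pending calls. This holds below, because every recursive cycle contains a step.

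\paragraph{Clocks.} A \emph{clock} is a track whose digits are zero or one fixed nonzero vector. A time with a nonzero digit is a \emph{mark}. The \emph{age} of a clock is the time since its latest mark. Older marks are not erased, so we have to account for them.

\subsection{Polynomial Time}

In this section, $W^k=BW^{2k}\ne0$. Then $W^k$ acts as $1/B$ on its image, and so $B\ge2$. The next two lemmas prove Theorem~\ref{thm:main}(ii).

\begin{lem}
$\RSM(W)\subseteq\PT$.
\end{lem}

\begin{proof}
Fix a $W$-machine. After raising the equation to a suitable power, we may assume $R^k=BR^{2k}$. Each test has the form $v^\top g+v'^\top h+\theta$. We scale it so that $v^\top R^iu_\alpha\in\Z$ for all $0\le i<2k$ and all symbols $\alpha$. Let $M$ bound $|v^\top R^ih_R(\bar s)|$ over all tests, all $i<2k$, and all stacks $\bar s$.

Now fix an input of length $T\ge1$. We have $R^{i+k}=R^i/B$ for $i\ge k$. Hence the $O(T)$ numbers $\theta'=v'^\top h_R(x_1\dots x_j)+\theta$ lie in $(DB^T)^{-1}\Z$, where the integer $D$ depends only on the machine. Let $\Theta$ be the closure of these numbers under addition of integers and multiplication by $B$. Modulo one, $\Theta$ consists of the numbers $B^l\theta'$, and these lie in $D^{-1}\Z$ once $l\ge T$. So $\Theta\cap[-M,M]$ has $O(T^2)$ elements, which we can list in polynomial time.

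Define the \emph{type} of a stack $\bar s$ as the family of signs of
\[
v^\top R^ih_R(\bar s)+c\qquad(v\text{ from a test},\ 0\le i<2k,\ c\in\Theta).
\]
For $|c|>M$ this is the sign of $c$. For each of the constantly many pairs $(v,i)$, the remaining signs are given by the position of one number among $O(T^2)$ thresholds. Thus there are polynomially many types. The type of $\bar s\alpha$ can be computed from $\alpha$ and the type of $\bar s$, because
\[
v^\top R^ih_R(\bar s\alpha)+c=v^\top R^{i+1}h_R(\bar s)+c',\qquad c'=c+v^\top R^iu_\alpha\in\Theta ,
\]
and for $i+1=2k$ the right side has the sign of $v^\top R^kh_R(\bar s)+Bc'$.

Annotate each stack symbol with the type of the stack up to that symbol. The position $j$ and the top annotation then determine all classifiers. We obtain, in polynomial time, a pushdown system without input that reaches an accepting state if and only if the machine accepts. This can be decided in polynomial time.
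\end{proof}

\begin{lem}
Every language in $\PT$ is recognized by a program that always halts.
\end{lem}

\begin{proof}
We first recover the input length, then build registers, then gain random access to the input, and finally simulate a Turing machine.

\emph{Length.} Let $E$ be the image of $W^k$ and choose $0\ne u\in E$. Note that $W$ is invertible on $E$. We view the input as $N=\lceil T/k\rceil$ blocks of $k$ letters, padded with blanks. Inputs with $N<3$ are handled in the finite control. The program moves to $\#$ and remembers $T\bmod k$, which determines $kN-T-1$. We have
\[
W^{T+1}u=Wu-(I-W)\sum_\alpha h_\alpha .
\]
Applying $(W|_E)^{kN-T-1}$, we see that the tests have access to $W^{kN}u=B^{-N}u$, hence to the number $B^{-N}$, and also to
\[
\hat h_\alpha=\sum_{i:\,x_i=\alpha}W^{kN-i}u .
\]

\emph{Registers.} A clock with mark vector $u$ and age $q$ has value $zu$ with $B^{-q}\le z<2B^{-q}$. These intervals are disjoint, so the program can test whether $q$ equals $N-1$, $N$, or $N+1$. It starts a reference clock and several register clocks at the same time and marks each again whenever its age is $N$. This process also runs inside all subroutines. The content of a register is the offset of its latest mark from the reference marks, modulo $N$. We increment or decrement it by waiting once for age $N+1$ or $N-1$ instead. It is zero if and only if it is marked together with the reference clock. With $c$ registers and carries, we obtain the same operations modulo $N^c$.

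\emph{Random access.} Suppose that a register holds $i\in\{0,\dots,N-1\}$. A subroutine finds block $i$ of the input as follows. Starting with the next reference mark, it runs a depth-first search through all words $y$ of $N$ blocks, one block per step. The reference clock signals the end of the word. For each letter $\alpha$ there is a track that is used nowhere else, and a block $\alpha_1\dots\alpha_k$ writes the digit $\sum_{l:\,\alpha_l=\alpha}W^{k-l}u$ on it. After $N$ blocks this track has the value $\sum_{l:\,y_l=\alpha}W^{kN-l}u$. We test whether this equals $\hat h_\alpha$ for all $\alpha$.

The padded input passes this test. If another word passed, we would have $f(W)u=0$ for a nonzero polynomial $f$ with coefficients in $\{-1,0,1\}$. Some eigenvalue $\lambda$ of $W|_E$ would then be a root of $f$, and so an algebraic integer. This contradicts $\lambda^k=1/B$. Hence exactly one branch succeeds. It returns the block that it chose in the step in which the register was marked.

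\emph{Simulation.} Take a one-tape Turing machine for the language whose tape squares hold blocks. We may assume that it halts in fewer than $N^c$ moves, never goes left of square $0$, and finally rests there. Close its tape to a ring of $N^c$ squares. Let $\Gamma(s,i)$ be the content of square $i$ after $s$ moves, including the state if the head is present. We keep $s$ and $i$ in $2c$ registers and compute $\Gamma(s,i)$ recursively. For $s=0$ we use random access if $i<N$ and return a blank otherwise. For $s>0$ the result is a fixed function of $\Gamma(s-1,i-1)$, $\Gamma(s-1,i)$, and $\Gamma(s-1,i+1)$. Each of these is obtained by a call that adjusts the registers and recurses. On return the registers are restored automatically. The value $\Gamma(N^c-1,0)$ decides membership.
\end{proof}

\subsection{Counters from a Jordan Block}

From now on, $W$ satisfies neither (i) nor (ii). Clearly $\RSM(W)\subseteq\RE$, and terminating machines recognize decidable languages. For the converse, it suffices to construct a \emph{counter process}. By this we mean a process that stores a nonnegative integer, initially zero, and runs in cycles of finite length. In each cycle it reports whether the integer is zero and then adds a requested $\delta\in\{-1,0,1\}$, where $\delta\ge0$ at zero. Indeed, a program can run several such processes side by side and request $\delta=0$ from the idle ones. It thereby simulates any counter machine and halts whenever that machine does.

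We distinguish whether or not the following condition holds:
\begin{equation}\label{eq:star}
\text{for some positive integers $k$ and $B$, all nonzero eigenvalues of $W^k$ equal $1/B$.}
\end{equation}

\begin{lem}\label{lem:jordan}
If \eqref{eq:star} holds, there is a counter process.
\end{lem}

\begin{proof}
We may take $k\ge n$. Then the image of $W^k$ is its generalized eigenspace for $1/B$. Since (ii) fails, $W^k$ is not scalar there. So on some rational plane it acts as $(z_1,z_2)\mapsto B^{-1}(z_1,z_1+z_2)$. We use four clocks on this plane with mark vector $(1,0)$. A mark of age $q$ contributes $B^{-q}(1,q)$.

Consider two clocks $y$ and $z$ with latest marks $a$ and $b=a+d$. Suppose that their older marks precede $a$ by at least $B^{d-1}$. For integers $1\le j\le1+B^2$ and times $b\le t\le a+(1+B^2)B^d$, we have
\[
B^{t-a}\bigl(y_2+\tfrac12y_1-jz_1\bigr)=t-a-jB^d+\tfrac12+\eta,\qquad
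|\eta|\le\sum_{i\ge B^{d-1}}B^{-i}\bigl(t-a+i+\tfrac12+j\bigr).
\]
Each summand is $O(iB^{-i})$. So there is a constant $d_0\geq 1$ with $|\eta|<\frac12$ for all $d\ge d_0$. Under these conditions, a single test tells whether $t\ge a+jB^d$.

Such a pair of marks stores the integer $d-d_0$. We also maintain that all marks on the other two clocks $y'$ and $z'$ precede $a$. The finite control writes the first pair, and it notices whether $d=d_0$ while any pair is written.

A cycle waits until time $a'=a+B^d>b$ and marks $y'$. At each time $a'+d'$, for $d'=d_0,d_0+1,\dots$, it calls a subroutine. The subroutine marks $z'$, uses the new pair to wait until $t=a'+B\cdot B^{d'}$, and uses the old pair to report whether
\[
t\ \ge\ a+(1+B^{\delta+1})B^d=a'+B^{d+\delta+1}.
\]
For $d'\le d+\delta$ all these tests are valid: the times are in the stated ranges, and the older marks of $y'$ and $z'$ precede $a'$ by at least $B^d\ge B^{d'-1}$. Hence the first positive report occurs at $d'=d+\delta$. The cycle now marks $z'$ for good. This re-establishes our assumptions with the two pairs of clocks exchanged.
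\end{proof}

\subsection{Counters from Denominators}

It remains to treat matrices for which \eqref{eq:star} fails. The scalar $W=2/5$ shows the idea. Here a mark fades like $(2/5)^\ell$, while $\ell$ integer digits produce values on a grid of width about $5^{-\ell}$. The grid shrinks faster. So a suitable digit sequence can catch up with a faded mark, and the time that this takes measures the age of the mark. The obstacle is that a deterministic program must search for the sequence, and a depth-first search needs a deadline. We will obtain the deadline recursively from measurements of younger marks.

Choose $k$ so that $W^k$ has spectral radius $\rho\le\frac13$. Let $\chi$ be the monic rational polynomial whose roots are the distinct nonzero eigenvalues of $W^k$, each taken once, and let $\nu$ be its degree. Adding up one irreducible invariant subspace for each irreducible factor of $\chi$ gives a rational subspace on which $W^k$ has characteristic polynomial $\chi$. All tracks live in this subspace. We choose a basis in which $W^k$ is the companion matrix $V$, so that $e_1^\top V^i=e_{i+1}^\top$ for $0\le i<\nu$. Note that $V$ is diagonalizable. We use the maximum norm, and $\asymp$ denotes equality up to positive constant factors.

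Let $\Lambda_\ell=\sum_{i<\ell}V^i\Z^\nu$ for $\ell\geq1$. The first coordinates of its elements form the group $D_\ell^{-1}\Z$, where $D_\ell$ is the least common denominator of the rows $e_1^\top V^i$ with $0\le i<\ell$.

\begin{lem}\label{lem:denominators}
$D_\ell\asymp\Delta^\ell$ for a constant $\Delta$ with $\rho\Delta>1$.
\end{lem}

\begin{proof}
For a prime $p$, let $\Delta_p$ be the maximum of $1$ and the absolute values of the roots of $\chi$ in $\overline{\Q}_p$. The rows of $V^i$ are $e_1^\top V^i,\dots,e_1^\top V^{i+\nu-1}$. Hence, for $\ell\ge\nu$,
\[
D_\ell=\prod_p\ \max_{0\le i\le\ell-\nu}\|V^i\|_p ,
\]
where $\|\cdot\|_p$ is the largest $p$-adic absolute value of an entry. By diagonalizability, the factor for $p$ is $\asymp\Delta_p^\ell$. If $p$ divides no denominator of $V$, both this factor and $\Delta_p$ equal $1$. So we may take $\Delta=\prod_p\Delta_p$.

Let $\gamma=\det V\ne0$. The product formula gives
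\[
1=|\gamma|\prod_p|\gamma|_p\le\rho^\nu\prod_p\Delta_p^\nu=(\rho\Delta)^\nu .
\]
Suppose that equality holds. Then all complex roots of $\chi$ have modulus $\rho$, and all $p$-adic roots have absolute value $\Delta_p$. In particular $|\gamma|_p\ge1$ for all $p$, so $1/\gamma$ is an integer. Moreover, for each root $\lambda$, all conjugates of $\lambda^\nu/\gamma$ have absolute value one, both in $\mathbb C$ and in every $\overline{\Q}_p$. Thus $\lambda^\nu/\gamma$ is an algebraic integer with all conjugates on the unit circle, and by Kronecker's theorem it is a root of unity. For a suitable even $j$, all nonzero eigenvalues of $W^{k\nu j}$ then equal $\gamma^j$. This is \eqref{eq:star}, a contradiction.
\end{proof}

We put
\[
\kappa=\frac{\log(1/\rho)}{\log(\rho\Delta)}>0,\qquad\beta=1+\kappa .
\]
Let $\varphi$ be a left eigenvector of $V$ for an eigenvalue of modulus $\rho$. Our clocks use a rational mark vector $u$ with $\varphi u\ne0$. A clock of age $q$ has a value $z$ with $\|z\|=O(\rho^q)$. Since $\rho\le\frac13$, we also have $|\varphi z|\ge\frac12\rho^q|\varphi u|$. Therefore
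\begin{equation}\label{eq:clock}
\|z\|\asymp\rho^q ,
\end{equation}
whatever the older marks are. We scale $u$ so that always $\|z\|\le\frac13$.

\begin{dfn}[Probe]
Let $Q$ be a positive integer such that $QV$ is integral, and let $\mathcal D$ be the set of integer vectors of norm at most $Q(1+\|V\|)$. A \emph{probe track} is a track with digits in $\mathcal D$. Let $m$ be the latest mark of a clock $z$. A \emph{probe} for $m$, started at time $s\ge m$, writes digits on a probe track $y$ at times $s+1,s+2,\dots$, while $z$ receives no new mark. It \emph{ends} at the first of these times at which
\begin{equation}\label{eq:hit}
\|z\|\le y_1\le4\|z\| .
\end{equation}
\end{dfn}

Condition \eqref{eq:hit} is a Boolean combination of tests. We fix an integer $G\geq 1$ so large that the digits of $y$ up to time $m-G$ always contribute a vector of norm at most $\|z\|/2$. This is possible by \eqref{eq:clock}, since their contribution at time $t$ is $O(\rho^{t-m+G})$. We call a probe track \emph{clean for $m$} if all its digits after time $m-G$ are zero.

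\begin{lem}\label{lem:probe}
If a probe for $m$ starts at time $s$ on a track that is clean for $m$, then its earliest possible end, over all choices of digits, is $\beta s-\kappa m+O(1)$.
\end{lem}

\begin{proof}
We first claim that every $\xi\in\Lambda_\ell$ with $\|\xi\|\le Q$ has the form $\sum_{i<\ell}V^iw_i$ with $w_i\in\mathcal D$. This is clear for $\ell=1$. Otherwise, write $\xi=V\xi'+w_0$ with $\xi'\in\Lambda_{\ell-1}$ and $w_0\in\Z^\nu$. Changing $\xi'$ by an element of $Q\Z^\nu$ keeps $w_0$ integral, so we may assume $\|\xi'\|\le Q$. Then $w_0\in\mathcal D$, and induction proves the claim. Since $\Z^\nu\subseteq\Lambda_\ell$, we may reduce all coordinates but the first modulo one. Thus $\ell$ digits can produce every first coordinate in $D_\ell^{-1}\Z\cap[0,1]$.

At time $s+\ell$, the number $y_1$ is the sum of an element of $D_\ell^{-1}\Z$, due to the probe, and an error of size at most $\|z\|/2$. If \eqref{eq:hit} holds, this element is positive and at most $\frac92\|z\|$, so $D_\ell\|z\|\ge\frac29$. Conversely, if $D_\ell\|z\|\ge1$, we can choose the element in $[2\|z\|,3\|z\|]\subseteq[0,1]$, and \eqref{eq:hit} holds. By \eqref{eq:clock} and Lemma~\ref{lem:denominators},
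\[
D_\ell\|z\|\asymp(\rho\Delta)^\ell\rho^{s-m}.
\]
So the least possible $\ell$ is $\kappa(s-m)+O(1)$.
\end{proof}

Suppose that a probe for $m_1$ starts at time $s$ and is followed immediately by a probe for $m_2\le s$ on a second track, both tracks being clean. Applying Lemma~\ref{lem:probe} twice, the earliest possible finishing time is
\begin{equation}\label{eq:finish}
\beta^2s-\kappa(\beta m_1+m_2)+O(1).
\end{equation}
When we compare two such times, the starting time $s$ cancels. Hence we may take as long as we like to prepare a deadline. This is the basis of the next lemma.

We reserve two \emph{banks} of tracks, each with four probe tracks and four clocks. A call $\Test_r(a,b)$ at time $t$ names a bank, a ratio $r\in\{\beta,1/\beta\}$, and two clocks with latest marks $a<b\le t$. It is \emph{admissible} if these clocks lie outside the bank and the probe tracks of the bank are clean for $a$. Its \emph{span} is $t-a$.

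\begin{lem}\label{lem:test}
There are a constant $C$ and a subroutine $\Test$ such that every admissible call terminates, answers yes if $t-b\ge r(b-a)+C$, and answers no if $t-b\le r(b-a)-C$.
\end{lem}

Before the proof, we describe how the subroutine is used. A \emph{hop} with ratio $r$ starts at time $b$ from a pair of marks $a<b$. After each step it calls $\Test_r(a,b)$. At the first time $c$ with answer yes, it marks a third clock and ends with the pair $(b,c)$. Put $C_1=C+1$. If all admissible calls of span at most $(1+r)(b-a)+C_1$ behave as claimed, the hop makes no calls of larger span, and
\begin{equation}\label{eq:hop}
|(c-b)-r(b-a)|\le C_1 .
\end{equation}
Three clocks, used in rotation, suffice for any sequence of hops. A \emph{double hop} is a hop with ratio $\beta$ followed by one with ratio $1/\beta$. It changes the distance of the pair by at most $2C_1$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
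We first define a game whose decided outcomes are correct answers. Then we construct its deadlines, and finally we prove termination by induction on the span.

\emph{Races.} The call marks the fourth clock of its bank at time $t$. A \emph{race}, started at a time $s\ge t$, is a game between players Yes and No. Each performs two consecutive probes on her own two probe tracks of the bank. The targets of No are $(b,b)$. The targets of Yes are $(a,t)$ if $r=\beta$, and $(t,a)$ if $r=1/\beta$. In each step, Yes chooses her digit and then No chooses hers. The first player to finish wins, with ties going to Yes. The payoff is $1$ if Yes wins, $-1$ if No wins, and $0$ if nobody has finished by a \emph{deadline}. The deadline may depend on the play. If it is bounded, the game tree is finite, and a recursive subroutine computes the minimax value. We call the race \emph{decided} if this value is not zero.

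Let $F_{\rm yes}$ and $F_{\rm no}$ be the earliest possible finishing times. Neither player influences the probes of the other. If the value is $1$, then Yes wins even against the fastest digit sequence of No, so $F_{\rm yes}\le F_{\rm no}$. Likewise, value $-1$ implies $F_{\rm no}<F_{\rm yes}$. If no play has a deadline before $F_{\rm no}$, the race is decided, because the faster player wins with her fastest sequence. By \eqref{eq:finish},
\[
F_{\rm no}-F_{\rm yes}=
\begin{cases}
\kappa\,\bigl((t-b)-\beta(b-a)\bigr)+O(1)&\text{if }r=\beta,\\
\kappa\beta\,\bigl((t-b)-(b-a)/\beta\bigr)+O(1)&\text{if }r=1/\beta.
\end{cases}
\]
So there is a constant $C>0$, \emph{independent of $s$ and of the deadlines}, for which the winner of any decided race is a correct answer. We also have $F_{\rm no}-s=(\beta^2-1)(s-b)+O(1)$. Since $s-a\geq1$, we can fix a constant $A\ge2\beta/\kappa$ with
\begin{equation}\label{eq:A}
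F_{\rm no}-s\le A(s-a).
\end{equation}

\emph{Deadlines.} We now choose integers, in this order,
\[
K\ge2A^2+16\beta^2A,\qquad d_0\ge\max\{G,\ 4KC_1,\ 2C_1/\kappa\},\qquad H\ge4\beta Ad_0 .
\]
After marking time $t$, the subroutine proceeds as follows.
\begin{enumerate}
\item Evaluate a race with a deadline of $H$ steps, counted in the finite control. If it is decided, return the winner.
\item Advance to time $t+G+d_0$, setting a pair of marks at times $t+G$ and $t+G+d_0$.
\item Evaluate a race during which $K$ double hops run alongside the players, starting from the current pair. The deadline is the end of these hops. If the race is decided, return the winner.
\item Otherwise, perform one hop with ratio $\beta$ and go to 3.
\end{enumerate}
Each race is a subroutine, so its probes and hops are undone afterwards. The pairs of marks use the first three clocks of the bank. All hops call $\Test$ with the \emph{other} bank.

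These recursive calls are admissible. Their marks lie outside the other bank and are not earlier than $t+G$, and the present call writes nothing on the other bank. A recursive call may overwrite the clocks that hold $a$ and $b$, and deeper calls may overwrite the present bank, but all of this is undone on return. Also, the probe tracks of the present bank are clean for $a$, $b$, and $t$ at the start of each race.

\emph{Termination.} Let $S=t-a$, and assume the lemma for all smaller spans. Call an execution of items 3 and 4 a \emph{round}. Let round $i\ge0$ start at time $s_i$ with a pair at distance $d_i$. We show inductively that every round that is reached satisfies $d_i\geq d_0$ and
\begin{equation}\label{eq:invariant}
4\beta d_i<S .
\end{equation}
If round $0$ is reached, the first race was undecided. Then $H<AS$ by \eqref{eq:A}, which gives \eqref{eq:invariant} for $i=0$.

Now consider round $i$ and follow the hops along any play. As long as the recursive calls are correct, the distance before and after each double hop differs from $d_i$ by at most $2KC_1\le d_i/2$. The distance in the middle of a double hop is at most $\frac32\beta d_i+C_1$. Hence each next call, including those in item 4, has span at most $\frac32(1+\beta)d_i+C_1\le4\beta d_i<S$. So all calls terminate and are correct by the induction hypothesis. It follows that the deadlines are bounded and that each is at least $s_i+Kd_i/2$.

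Suppose that the race is undecided. By \eqref{eq:hop} and the choice of $d_0$, in this and all earlier rounds $j$ we have
\[
\tfrac{1+\beta}2\,d_j\le d_{j+1}\le2\beta d_j .
\]
Summing a geometric series gives $s_i-t=G+d_0+\dots+d_i\le(2\beta/\kappa)d_i\le Ad_i$. Since some deadline precedes $F_{\rm no}$, inequality \eqref{eq:A} yields
\[
Kd_i/2<A(s_i-a)\le A(S+Ad_i).
\]
By the choice of $K$, this implies $S>8\beta^2d_i\ge4\beta d_{i+1}$, which is \eqref{eq:invariant} for $i+1$.

The integers $d_i$ increase strictly and are bounded by \eqref{eq:invariant}. Hence some race is decided, and its winner is a correct answer.
\end{proof}

It remains to remove the errors of the hops, which we do by rounding.

\begin{lem}\label{lem:counter}
If \eqref{eq:star} fails, there is a counter process.
\end{lem}

\begin{proof}
We use two banks and three further clocks. Outside of calls the banks are zero, so all calls on the three clocks are admissible. Fix an integer $M>4C_1$. A pair of marks $a<b$ at distance $d=M(i+1)$ stores the integer $i$. The finite control writes the first pair, and it notices whether $d=M$ while any pair is written.

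A cycle performs a double hop. Let the two hops end at times $c$ and $c'$, where we omit the mark at $c'$. Then $\eta=d-(c'-c)$ satisfies $|\eta|\le2C_1<M/2$. Since $M$ divides $d$, the finite control learns $\eta$ by counting $c'-c$ modulo $M$. The cycle sets new marks at
\[
a'=c+2M\qquad\text{and}\qquad b'=c'+2M+\eta+\delta M .
\]
Both delays are positive and bounded, so the finite control can count them. The mark $a'$ goes on the clock of $a$, which is not needed after time $c$. The mark $b'$ goes on the clock of $b$, which is not needed after time $c'$. The new distance is exactly $b'-a'=d+\delta M$.
\end{proof}

Lemmas~\ref{lem:jordan} and~\ref{lem:counter} prove (iii). This completes the proof of Theorem~\ref{thm:main}.

\section{Examples}
\label{sec:examples}

For the simplest reservoirs, the delay lines can be dropped.

\begin{cor}
Let $0<\lambda\le\frac12$ be rational. Linear RSMs with $R=\lambda I$ and any number of neurons recognize exactly $\PT$ if $1/\lambda$ is an integer, and exactly $\RE$ otherwise.
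\end{cor}

\begin{proof}
A positive power of the rational number $1/\lambda$ is an integer only if $1/\lambda$ is. So it suffices to replace the block $Z$ in Lemma~\ref{lem:program}. Give each symbol a neuron that receives $1$ from this symbol and $0$ from all others. Its value is a finite sum of distinct powers of $\lambda$. Since $\lambda\le\frac12$, each power exceeds every finite sum of distinct higher powers. Hence threshold tests recover the last two symbols.
\end{proof}

Table~\ref{tab:examples} lists further cases. It includes the linear simple cycle reservoirs of \citet{SCR}, whose matrix is $\lambda\Pi$ for a cyclic permutation matrix $\Pi$. The last two rows show that the moduli of the eigenvalues are not all that matters. Both matrices rotate the plane and shrink it by the square root of an integer. The first satisfies $W^8=I/16$. The eigenvalues of the second have the ratio $(3+4i)/5$, which is not a root of unity.

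\begin{table}[ht]
\centering
\caption{The class $\RSM(W)$ for some rational matrices.}
\label{tab:examples}
\smallskip
\begin{tabular}{llc}
\toprule
reservoir & $W$ & $\RSM(W)$\\
\midrule
delay line & nilpotent shift & $\DCFL$\\
cycle with weight $0.5$ & $\frac12\Pi$ & $\PT$\\[2pt]
cycle with weight $0.9$ & $\frac9{10}\Pi$ & $\RE$\\[2pt]
two decay rates & $\operatorname{diag}(\frac12,\frac14)$ & $\RE$\\[2pt]
two equal neurons in series & $\frac12\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ & $\RE$\\[3pt]
periodic rotation & $\frac12\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ & $\PT$\\[3pt]
aperiodic rotation & $\frac15\left(\begin{smallmatrix}2&-1\\1&2\end{smallmatrix}\right)$ & $\RE$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have classified linear reservoir stack machines with rational weights by their recurrent matrix. If the reservoir forgets in finite time, the machine is a deterministic parser. If a power of it forgets uniformly by an integer factor, comparisons between stack and input raise the power to exactly $\PT$. Every other way of forgetting makes one stack sufficient for universal computation.

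The constructions depend on comparisons of exponentially small numbers, so they should not be read as predictions about trained floating-point models. Two questions remain open. We do not know how many copies of a given matrix are needed for universality, and we do not know which classes arise when the number of stack operations is bounded by a polynomial.

\end{document}
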